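# A SHORT PROOF OF THE BRAYTON–CULLUM THEOREM ON REPAIRING THE SYMMETRIC RANK ONE UPDATE SUBJECT TO BOX CONSTRAINTS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

The symmetric rank one update can be undefined at a step where the matrix being updated needs correction. For a nonsingular quadratic function on a box with nonempty interior, Brayton and Cullum showed that a descent step of this kind can be repaired. Changing one coordinate of the step and rescaling it gives a feasible point at which the function has not increased and the update is defined. Their proof has three cases, each with a line search. We give a proof with no cases and no line search, using one identity and continuity. It yields a strict decrease, and it needs no rescaling if the original step lowered the function.

## Introduction

Suppose that a differentiable function $f$ is to be minimized over the box
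$$C=\{x\in\mathbb R^n \mid a_j\le x_j\le b_j,\ 1\le j\le n\},\qquad -\infty\le a_j<b_j\le+\infty .$$
A quasi-Newton procedure moves from $x\in C$ to $x^*=x+s\in C$ and then revises a symmetric approximation $H$ to the inverse Hessian. Write $g$ and $g^*$ for the gradients at the two points, $y=g^*-g$, and $e_j$ for the $j$th coordinate vector. The symmetric rank one (SR1) revision is
$$H^*=H-\frac{(Hy-s)(Hy-s)^T}{y^T(Hy-s)}. \tag{1}$$

The denominator can vanish in two ways. If $Hy=s$, the step calls for no correction. The more serious failure is
$$Hy\ne s,\qquad y^T(Hy-s)=0, \tag{2}$$
where a correction is needed and (1) cannot supply it.

The usual response to a vanishing denominator is to skip the update (see Nocedal and Wright [3]). For the form of SR1 that updates $H^{-1}$, Forsgren and Odland [4] identify when failure occurs on positive definite quadratics with exact line searches. Ye, Lin, Zhang and Chang [5] prevent it by keeping the error in the Hessian approximation semidefinite. Cullum and Brayton [2] alter the step instead. Brayton and Cullum [1] extend this remedy to box constraints, with no definiteness assumption. Their Theorem 5 shows that one coordinate vector suffices to overcome (2), and it supports the use of coordinate lines in their algorithm.

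Our purpose is to simplify the proof of that theorem. We compare with the proof in [1], the only one we know for the constrained case. Three ideas are taken from it:

- treating the denominator as a polynomial in the perturbation;
- using nonsingularity of the Hessian to find a nonzero linear coefficient;
- taking a small perturbation whose sign is dictated by a bound, as in its last case.

The change is to fix the step length first, at a point where $f$ is already lower, and to perturb afterwards. No result of [1] or [2] is assumed.

In Section 2 we state and prove the theorem. In Section 3 we compare the hypotheses and the argument with those of [1]. Section 4 gives a version for non-quadratic functions under a nondegeneracy condition. Section 5 treats the other failure, $Hy=s$.

## 2. Repairing the Update.

Call $s$ a *descent step* at $x$ if
$$f(x+\mu s)<f(x)\quad\text{for some }\mu\in(0,1]. \tag{3}$$
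If $f(x^*)<f(x)$, then (3) holds with $\mu=1$. If $g^Ts<0$, it holds for all small $\mu>0$. It does not matter how $s$ was generated, so steps bent along the constraints are allowed.

The following is Theorem 5 of [1], with its standing assumptions written out and a slightly stronger conclusion.

**Theorem 1.** Let $f(x)=x^TQx/2+c^Tx+c_0$, with $Q$ symmetric and nonsingular. Let $H$ be symmetric, and let $x$ and $x+s$ lie in a box $C$ with all $a_j<b_j$. Suppose that (2) holds and that $s$ is a descent step, and take any $\mu$ satisfying (3). Then there are an index $j$ and a number $\beta\neq0$ such that $s+\beta e_j$ is a feasible direction at $x$, the point
$$x^{**}=x+\mu(s+\beta e_j)$$
lies in $C$, $f(x^{**})<f(x)$, and
$$(y^{**})^T(Hy^{**}-s^{**})\ne0. \tag{4}$$
Here $s^{**}=x^{**}-x$ and $y^{**}=\nabla f(x^{**})-g$.

**Proof of Theorem 1.** A step $p$ changes the gradient by $Qp$, so its denominator is $p^TMp$, where $M=QHQ-Q$ is symmetric. By (2) and the nonsingularity of $Q$, we have $s^TMs=0$ and $Ms=Q(Hy-s)\ne0$. Choose $j$ with $(Ms)_j\neq0$. The left side of (4) is
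$$\mu^2(s+\beta e_j)^TM(s+\beta e_j)=\mu^2\beta\,\bigl[\,2(Ms)_j+\beta M_{jj}\,\bigr], \tag{5}$$
which is nonzero for all small $\beta\ne0$.

The point $z=x+\mu s$ lies in $C$ by convexity, and $f(z)<f(x)$. Since $a_j<b_j$, the point $x^{**}=z+\mu\beta e_j$ lies in $C$ for all small $\beta$ of at least one sign, and then so does the segment from $x$ to $x^{**}$. By continuity, $f(x^{**})<f(x)$ for all small $\beta$. Any sufficiently small $\beta\ne0$ of that sign therefore has all the required properties.

Q.E.D.

Thus any nonzero component of $Q(Hy-s)$ can be used, whether or not the corresponding constraint is active. If $f(x^*)<f(x)$, we may take $\mu=1$, and the repair is an arbitrarily small change in one coordinate of $x^*$.

## 3. Comparison with the Original Theorem.

The proof in [1] collects the coordinates for which the denominator, as a polynomial in $\beta$, is not identically zero. It then distinguishes three cases.

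(a) One of these coordinates is free at $x^*$ and has $g_j^*\neq0$. A search is made from $x^*$ along $e_j$, and the resulting $\beta$ is halved if it is a root of the polynomial.

(b) Case (a) fails, but one of the coordinates is free. The sign of $\beta$ is determined from the gradient at $x$, and $\mu$ is found by a search along $s+\beta e_j$.

(c) All the coordinates are at bounds. The sign of $\beta$ is determined by feasibility, its size is restricted to preserve descent, and another search gives $\mu$.

In each case a line of descent is constructed and then searched. In Theorem 1 the decrease is already available at $z$, so the perturbation is allowed to go uphill. Its sign is needed only for feasibility. This removes the active set, the gradient conditions and the searches.

The printed statement in [1] refers only to a step of an SR1 procedure. Its proof uses that $s$ is a descent direction at $x$, in (b) and (c), and that a coordinate at a bound can be moved off it, in (c). These give our assumptions (3) and $a_j<b_j$. Neither can simply be omitted, even for the weaker conclusion of [1], which asks for $f(x^{**})\le f(x)$ and allows any $\mu\neq0$.

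**Example 1.** Let
$$Q=\begin{pmatrix}0&1\\1&0\end{pmatrix},\qquad H=2Q,\qquad x=0,\qquad s=e_1 .$$
Then $y=e_2$ and $Hy-s=e_1$, so (2) holds. Also $M=Q$, so a step $p$ has denominator $2p_1p_2$.

First take $C=[0,1]^2$ and $f=x_1x_2+x_2$. Here $f(x^*)=f(x)$ and (3) fails. Every feasible step that does not increase $f$ has $p_2=0$, so no repair exists.

Next take $C=[0,1]\times\{0\}$ and $f=x_1x_2-x_1$. Now (3) holds but $a_2=b_2$. Every feasible step has $p_2=0$, and again no repair exists.

Case (a), taken alone, needs only $f(x^*)\le f(x)$ in place of (3). Identity (5), which holds for every $j$, covers this too. Take the index from (a), $\mu=1$, and a small $\beta$ with $\beta g_j^*<0$. Then $x^{**}\in C$ and $f(x^{**})<f(x^*)\le f(x)$. Moreover, (5) is nonzero, because a nonzero polynomial has isolated roots. Hence no situation covered by the original proof is lost.

## 4. Non-Quadratic Functions.

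The algorithm of [1] is applied to general functions, although its Theorem 5 is proved only for quadratics. The argument of Section 2 needs only that the denominator have a nonzero derivative at $\beta=0$. This gives the following extension.

**Theorem 2.** Let $f$ be twice continuously differentiable on a neighborhood of a box $C$ with all $a_j<b_j$. Let $x$ and $x^*=x+s$ lie in $C$, let $Q$ be the Hessian at $x^*$, and let $H$ be symmetric. Suppose that $f(x^*)<f(x)$, that $y^T(Hy-s)=0$, and that
$$v=2Q(Hy-s)+(Qs-y)\ne0. \tag{6}$$
Then the conclusion of Theorem 1 holds with $\mu=1$.

**Proof of Theorem 2.** Choose $j$ with $v_j\neq0$ and put $y(\beta)=\nabla f(x^*+\beta e_j)-g$. The denominator for the step $s+\beta e_j$ is
$$D(\beta)=y(\beta)^T\bigl(Hy(\beta)-s-\beta e_j\bigr).$$
Since $y(0)=y$ and $y'(0)=Qe_j$, we have $D(0)=0$ and
$$D'(0)=e_j^TQ(Hy-s)+y^T(HQ-I)e_j=v_j\neq0 .$$
Hence $D(\beta)\ne0$ for all small $\beta\neq0$. The second paragraph of the proof of Theorem 1 now applies with $z=x^*$.

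Q.E.D.

For a nonsingular quadratic, $Qs=y$, and (6) reduces to $Hy\neq s$.

## 5. The Case $Hy=s$.

For completeness we include the remedy for the other failure, Theorem 4 of [1]. The proof is a condensed form of the one given there, and we claim no new idea in it.

Let $G=H^{-1}$, and let $Q$ be the Hessian at $x^*$ of a twice continuously differentiable $f$. Let the columns of $\bar E$ be, up to sign, the coordinate vectors of the variables that are free at $x^*$. Put
$$A=\bar E^TG\bar E,\qquad B=\bar E^TQ\bar E,\qquad u=\bar E^Tg^* .$$
With $\dagger$ denoting the pseudoinverse, the quasi-Newton and Newton directions on the current constraints are $-\bar EA^\dagger u$ and $-\bar EB^\dagger u$.

**Theorem 3.** If these two directions differ, then every orthonormal eigenbasis $w_1,\dots,w_m$ of $A$ contains a vector $w_k$ with $(g^*)^T\bar Ew_k\ne0$ and $(HQ-I)\bar Ew_k\neq0$.

**Proof of Theorem 3.** We have
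$$0\ne(A^\dagger-B^\dagger)u=\sum_k (u^Tw_k)(A^\dagger-B^\dagger)w_k ,$$
so some $k$ has $u^Tw_k\neq0$ and $A^\dagger w_k\ne B^\dagger w_k$. Suppose that $(HQ-I)\bar Ew_k=0$. Multiplication by $\bar E^TG$ gives $Bw_k=Aw_k$. Then $w_k$ is an eigenvector of both symmetric matrices with the same eigenvalue, so $A^\dagger w_k=B^\dagger w_k$, a contradiction.

Q.E.D.

## 6. Summary.

For a descent step on a nonsingular quadratic, failure (2) is a simple zero of the denominator along some coordinate line. In a box with nonempty interior, a small feasible move along that line leaves the zero and keeps the decrease in $f$. These two facts prove the repair theorem of [1].

Like the original, Theorem 1 concerns exact arithmetic and asserts only that the new denominator is nonzero. By (5), a small perturbation gives a small denominator. The line searches of [1] may therefore remain useful in computation, although the proof does not need them.

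## References

[1] Brayton, R. K. and Cullum, J. (1977), An Algorithm for Minimizing a Differentiable Function Subject to Box Constraints and Errors, IBM Research Report RC 6429, Yorktown Heights, New York.

[2] Cullum, J. and Brayton, R. K. (1976), Some Remarks on the Symmetric Rank One Update, IBM Research Report 6157, Yorktown Heights, New York. Cited here as described in [1].

[3] Nocedal, J. and Wright, S. J. (2006), Numerical Optimization, second edition, Springer, New York, Section 6.2.

[4] Forsgren, A. and Odland, T. (2014), On the Connection Between the Conjugate Gradient Method and Quasi-Newton Methods on Quadratic Problems, arXiv:1407.1268, Section 3.3.

[5] Ye, H., Lin, D., Zhang, Z. and Chang, X. (2021), Explicit Superlinear Convergence Rates of the SR1 Algorithm, arXiv:2105.07162, Section 4.3.
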